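\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tT}{\tilde{\Theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vol}{\mathrm{vol}}

\title{Regularity Stops Shortening Descriptions at Three Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paes Leme, Sivan, Teng and Worah showed that Myerson regularity reduces the number of bits needed to describe a distribution on $[0,1]$, within L\'evy distance $\eps$, from $\tT(\eps^{-1})$ to $\tT(\eps^{-1/2})$. We determine how far this saving extends to several items. A buyer has possibly correlated values in $[0,1]^d$, for a fixed $d\ge2$. Her value for every lottery over the items is regular, and we want each of these distributions within L\'evy distance $\eps$. For two items this takes $\tT(\eps^{-1})$ bits, compared with $\tT(\eps^{-4/3})$ without regularity. For every $d\ge3$ it takes $\tT(\eps^{-2d/(d+1)})$ bits, as it does for arbitrary distributions. Regularity still helps with learning: the pricing query complexity is $\tT(\eps^{-(d+1)})$, compared with $\tT(\eps^{-(d+2)})$ in general. We also give bounds, tight up to logarithmic factors, for $\beta$-irregular values, for describing a log-concave distribution, and for learning a mixture of two log-concave distributions.
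\end{abstract}

\section{Introduction}

A distribution with CDF $F$ is regular in the sense of Myerson \cite{Mye81} exactly when $1/(1-F)$ is convex. Paes Leme, Sivan, Teng and Worah \cite{PSTW23a} measured how much information this assumption carries. On $[0,1]$, with error $\eps$ in L\'evy distance, a regular distribution can be written down in $\tT(\eps^{-1/2})$ bits and learned from $\tT(\eps^{-5/2})$ posted prices. For arbitrary distributions the two quantities are $\tT(\eps^{-1})$ and $\tT(\eps^{-3})$.

One of their motivating examples is $\ip wX$, where $X$ is a uniform or Gaussian vector restricted to a convex set. Here a single random vector generates a continuum of regular distributions, one for each $w$. We ask what regularity is worth when the whole family has to be described or learned.

\paragraph{Describing Every Lottery}
A buyer has values $X\in[0,1]^d$ for $d$ items, drawn from a joint distribution $\mu$. A \emph{lottery} is a nonzero vector $w\in[0,1]^d$ of allocation probabilities, and it is worth $\ip wX$. Let $F^\mu_w$ be the CDF of this value. We call $\mu$ \emph{lottery-regular} if every $F_w^\mu$ is regular. Recall that $\text{L\'evy}(F,G)$ is the infimum of all $r>0$ such that $F(p-r)-r\le G(p)\le F(p+r)+r$ for every $p$. We use the distance
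\[
D(\mu,\nu)=\sup_w\ \text{L\'evy}(F^\mu_w,F^\nu_w).
\]

\begin{definition}
The description complexity of a class is the least $b$ for which there are $2^b$ distributions such that every member of the class is within $D$-distance $\eps$ of one of them.
\end{definition}

For $d=1$ this is the problem of \cite{PSTW23a}. Throughout, $d\ge2$ is fixed, constants may depend on $d$, and tildes hide powers of $\log(1/\eps)$. Our main result is the following.

\begin{theorem}\label{thm:main}
The description complexity of lottery-regular distributions on $[0,1]^d$ is $\tT(\eps^{-1})$ for $d=2$ and $\tT(\eps^{-2d/(d+1)})$ for every $d\ge3$. The lower bounds hold even if the value of every lottery has a monotone hazard rate (MHR).
\end{theorem}

By a theorem of Matou\v{s}ek \cite{Mat95}, $\tO(\eps^{-2d/(d+1)})$ bits suffice for \emph{arbitrary} distributions on $[0,1]^d$. So from three items on, assuming that every lottery is regular saves at most a polylogarithmic factor.

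The threshold has a short explanation. Perturb a smooth density by a constant amount, with random signs at scale $\delta$. Cancellation makes each CDF move by only about $\delta^{(d+1)/2}$, so its second derivative moves by about $\delta^{(d-3)/2}$. Regularity constrains this second derivative, and the constraint stops binding at $d=3$.

\paragraph{Application: Pricing Query Complexity}
A pricing query \cite{PSTW23b} now offers a lottery $w$ at a price $p$ to a fresh buyer, and reveals only whether $\ip wX\ge p$. A learner may be adaptive and randomized. It must output a distribution within $D$-distance $\eps$ with probability at least $2/3$. We count queries only, not running time.

\begin{theorem}\label{thm:query}
For every $d\ge2$, the pricing query complexity of lottery-regular distributions on $[0,1]^d$ is $\tT(\eps^{-(d+1)})$. The lower bound holds even if every lottery is MHR.
\end{theorem}

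Up to scaling, an $\eps$-net of lotteries has about $\eps^{-(d-1)}$ elements. Running the algorithm of \cite{PSTW23a} on each of them costs $\tO(\eps^{-(d+3/2)})$ queries. Our algorithm spends only $\tO(\eps^{-2})$ queries per element, the cost of evaluating a single price. The lower bound shows that this cannot be improved.

\begin{center}
\begin{tabular}{llccc}
\toprule
 & & $d=1$ \cite{PSTW23a,PSTW23b} & $d=2$ & $d\ge3$\\
\midrule
bits & regular & $\eps^{-1/2}$ & $\eps^{-1}$ & $\eps^{-2d/(d+1)}$\\
 & arbitrary & $\eps^{-1}$ & $\eps^{-4/3}$ & $\eps^{-2d/(d+1)}$\\
\midrule
queries & regular & $\eps^{-5/2}$ & $\eps^{-3}$ & $\eps^{-(d+1)}$\\
 & arbitrary & $\eps^{-3}$ & $\eps^{-4}$ & $\eps^{-(d+2)}$\\
\bottomrule
\end{tabular}
\end{center}
All entries are tight up to logarithmic factors. For one regular item, learning costs $\eps^{-2}$ queries per bit of description. This remains true for two items and fails for three or more.

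\paragraph{Beyond Regular Distributions}
The paper \cite{PSTW23a} calls $F$ \emph{$\beta$-irregular} if $qF^{-1}(1-q)+\beta\int_{1-q}^1F^{-1}$ is concave in $q$, and treats constant $\beta$. The case $\beta=0$ is regularity. For several items we determine the dependence on $\beta$ as well.

\begin{theorem}\label{thm:beta}
Let $d\ge2$ and $\gamma=1+\beta\in[1,1/\eps]$. The distributions on $[0,1]^d$ for which every lottery is $\beta$-irregular have description complexity and pricing query complexity
\[
\tT\Big(\min\big\{(\gamma/\eps)^{d/2},\ \eps^{-2d/(d+1)}\big\}\Big)
\qquad\text{and}\qquad
\tT\big(\gamma\,\eps^{-(d+1)}\big),
\]
respectively. The hidden factors do not depend on $\beta$.
\end{theorem}

\paragraph{Log-Concave Distributions and Their Mixtures}
The motivating example above has a stronger property: the joint distribution is log-concave. This implies lottery-regularity by Pr\'ekopa's theorem \cite{Pre73}, and it does shorten descriptions in every dimension.

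\begin{theorem}\label{thm:lc}
For every $d\ge2$, the description complexity of log-concave distributions on $[0,1]^d$ is $\tT(\eps^{-2d/(d+5)})$.
\end{theorem}

A mixture of two such distributions has an equally short description. Nevertheless, the hardness of learning mixtures found in \cite{PSTW23a} persists in full.

\begin{theorem}\label{thm:mix}
For every $d\ge2$, mixtures of two log-concave distributions on $[0,1]^d$ have pricing query complexity $\tT(\eps^{-(d+2)})$, and so does the class of all distributions on $[0,1]^d$.
\end{theorem}

\paragraph{Why Lotteries?}
If the items are independent, or if only the finitely many deterministic bundles matter, the problem splits into a constant number of one-item problems. New exponents appear when values are correlated and the offer varies continuously. The same model describes a product with characteristics $w$ sold to a buyer with random tastes $X$. Rescaling $(w,p)$ does not change a query, and our hard instances are separated by lotteries with $\sum_iw_i=1$. Hence the results also hold for a unit-demand buyer, for whom $\sum_iw_i\le1$.

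\paragraph{Related Work}
The closest work is \cite{PSTW23a,PSTW23b}. To our knowledge, their one-item bounds were the only lower bounds available for lottery-regular distributions. Later work on pricing queries includes item pricing for a unit-demand buyer with independent values \cite{TW25}, uniform pricing for several buyers \cite{CJLZ25}, and tradeoffs between queries and samples \cite{JTWZ26}. Castiglioni, Lunghi and Marchesi \cite{CLM26} learn a multivariate CDF on a grid from $\tO(\eps^{-3})$ one-bit queries in fixed dimension. Their queries are orthants. Ours are halfspaces, and the exponent then grows with $d$. The same halfspace observations, with a random design, define the random coefficients model of binary choice \cite{GK13}.

The exponent $2d/(d+1)$ comes from the discrepancy of halfspaces \cite{Ale90,Mat95}. Li, Lin and Woodruff \cite{LLW23} prove space bounds with the related exponents $2d/(d+2p+1)$ for sketching $p$-th powers of affine functions. These works concern arbitrary point sets, whereas our instances must satisfy a shape constraint in every nonnegative direction. The entropy of log-concave densities in Hellinger and total variation distance is studied in \cite{KS16,KDR19}.

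Several of our tools are borrowed. The perturbations are cut-off ridgelets \cite{Can99}. The fact that smoothing in $p$ also smooths in $w$ is familiar from tomography \cite{Nat86}, and our smoothing kernel is the classical convolution of boxes \cite{Hor83}. Adaptive refinement for convex functions appears in \cite{SJSG18,PSTW23a}.

\section{Description Complexity of Lottery-Regular Distributions}

We assume that $\eps$ is small enough in terms of $d$. We write $L=\ln(1/\eps)$ and $\gamma=1+\beta\le1/\eps$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

Let $S=1-F$. We use a standard reformulation (compare \cite{Ewe13}):
\begin{equation}\label{eq:convex}
F\text{ is $\beta$-irregular}\iff S^{-\gamma}:\R\to[1,\infty]\text{ is convex}.
\end{equation}
To see this, put $v(q)=F^{-1}(1-q)$. The second distributional derivative of $qv+\beta\int_0^qv$ is $q^{-\gamma}(q^{\gamma+1}v')'$. In the variable $u=q^{-\gamma}$ we have $dv/du=-q^{\gamma+1}v'/\gamma$. So $\beta$-irregularity says that $v$ is concave in $u$, that is, that its inverse $S^{-\gamma}$ is convex. Where there is a smooth density $f$, the condition reads $f'S+(\gamma+1)f^2\ge0$. The MHR condition reads $f'S+f^2\ge0$.

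We prove the lower bounds first. All of them perturb one base distribution with one family of functions.

\subsection{A base distribution with slack}

Use the coordinates $y=x_d-\frac12$ and $z_i=x_i-x_d$ for $i<d$. Regularity, $\beta$-irregularity and MHR are invariant under positive scaling, so it is enough to check them on lotteries with $\sum_iw_i=1$. Such a lottery is determined by $\theta=(w_1,\dots,w_{d-1})$, which ranges over $\Sigma=\{\theta\ge0:\sum_i\theta_i\le1\}$. Its value is $\frac12+V_\theta$, where
\[
V_\theta=y+\ip\theta z .
\]
In the lower bounds we shift all prices by $\frac12$ and work with $V_\theta$.

The ball $B=\{y^2+|z|^2\le1/16\}$ corresponds to a subset of $[0,1]^d$. Let $\mu_0$ have density $g\propto e^{-y^2-|z|^2}$ on $B$. Let $U=\{|y|\le\frac1{10},\,|z|\le\frac1{10}\}$. It lies in the interior of $B$, and $|V_\theta|\le\frac15$ on $U$ for every $\theta\in\Sigma$. For a signed measure $\nu$ write
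\[
H_\nu(\theta,p)=\nu\{V_\theta\le p\}.
\]
Call $\nu$ \emph{admissible} if it is supported in $U$, has total mass zero, satisfies $\mu_0+\nu\ge0$, and, for every $\theta\in\Sigma$, the function $H_\nu$ is smooth in $p$ with $|\partial_pH_\nu|\le c_0$. Then $H_\nu$ vanishes for $|p|\ge\frac15$.

\begin{lemma}\label{lem:slack}
There are constants $c_0,C_1>0$ such that the following hold for all admissible $\nu,\nu'$.
\begin{enumerate}
\item[(a)] Under $\mu_0+\nu$, we have $\Pr[V_\theta\le p]\in[c,1-c]$ for $\theta\in\Sigma$ and $|p|\le\frac15$.
\item[(b)] If $|H_\nu-H_{\nu'}|\ge C_1\eps$ at some point of $\Sigma\times\R$, then $D(\mu_0+\nu,\mu_0+\nu')>2\eps$.
\item[(c)] If $\partial_p^2H_\nu\ge-c_0\gamma$ on $\Sigma\times\R$, then every lottery is $\beta$-irregular under $\mu_0+\nu$. When $\beta=0$, every lottery is MHR.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\mu_0$, the variable $V_\theta$ has the law of $\sqrt{1+|\theta|^2}\,V_0$. By Pr\'ekopa's theorem, the density of $V_0$ is $e^{-p^2}$ times a log-concave function. The density $f$ of $V_\theta$ is bounded, is smooth and positive inside its support, vanishes at the endpoints, and satisfies $(\ln f)''\le-1$. Therefore, inside the support,
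\[
-f(p)=\int_p^\infty(\ln f)'f<(\ln f)'(p)\,S(p),
\]
which means that $f'S+f^2>0$. By compactness, $f$, $S$, $1-S$ and $f'S+f^2$ are all at least some $c_*>0$ on $\Sigma\times[-\frac15,\frac15]$, and $f'$ is bounded there.

The perturbed functions are $\tilde f=f+\partial_pH_\nu$ and $\tilde S=S-H_\nu$, with $|H_\nu|\le c_0$. This gives (a) for small $c_0$. Since $\tilde f\le C$, L\'evy distance at most $2\eps$ implies uniform distance at most $2(1+C)\eps$, which gives (b). For (c), if $c_0$ is small enough then on $[-\frac15,\frac15]$
\[
\tilde f'\tilde S+\gamma\tilde f^2=(f'\tilde S+\tilde f^2)+\tilde S\,\partial_p^2H_\nu+\beta\tilde f^2
\ge\frac{c_*}2-c_0(1+\beta)+\frac{\beta c_*^2}4\ge0 .
\]
Outside this interval the distribution is unchanged, and the two pieces join smoothly.
\end{proof}

\subsection{A perturbation that affects one offer}

We next build a function that changes the probability of sale near one pair $(\theta,p)$, and hardly changes it elsewhere. Fix a smooth $\psi_0$ supported in $[-1,1]$ such that $\psi=\psi_0^{(d+1)}$ has $\psi(0)=1$. Fix a smooth probability density $\chi$ on $\R^{d-1}$ supported in $\{|z|\le\frac1{40}\}$. Define
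\[
K(\alpha,t)=\int\chi(z)\,\psi(t-\ip\alpha z)\,dz,\qquad(\alpha,t)\in\R^{d-1}\times\R .
\]

\begin{lemma}\label{lem:kernel}
We have $K(0)=1$, and $|\partial_t^jK(v)|\le C(1+|v|)^{-(d+1)}$ for $0\le j\le3$ and $v\in\R^d$.
\end{lemma}

\begin{proof}
The first claim is immediate. The function $\partial_t^jK$ is bounded, and it vanishes unless $|t|\le1+|\alpha|$. For $\alpha\ne0$, the function $z\mapsto\psi^{(j)}(t-\ip\alpha z)$ is $(-|\alpha|)^{-(d+1)}$ times the $(d+1)$-st derivative of $\psi_0^{(j)}(t-\ip\alpha z)$ in the direction $\alpha/|\alpha|$. Integration by parts moves these derivatives onto $\chi$ and gives $|\partial_t^jK|\le C|\alpha|^{-(d+1)}$.
\end{proof}

Choose a constant $A\ge3$ with $\sum_{n\in\Z^d\setminus\{0\}}|K(An)|\le\frac12$. For a small scale $\delta\ge\eps$ let
\[
\Gamma=\big(\Sigma\times[-\tfrac1{40},\tfrac1{40}]\big)\cap A\delta\,\Z^d,\qquad a=C_1\eps/\delta .
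\]
Thus $|\Gamma|=\Theta(\delta^{-d})$. The \emph{ridge} at $u=(\theta_u,p_u)\in\Gamma$ is the signed density
\[
\rho_u(y,z)=a\,\chi(z)\,\psi'\Big(\frac{y+\ip{\theta_u}z-p_u}{\delta}\Big).
\]
It is supported in $U$. Integrating first in $y$ shows that it has total mass zero and that, for $v=(\theta,p)$,
\begin{equation}\label{eq:ridge}
H_{\rho_u}(v)=C_1\eps\,K\Big(\frac{v-u}\delta\Big).
\end{equation}
Summing Lemma~\ref{lem:kernel} over the lattice gives
\begin{equation}\label{eq:sum}
\sum_{u\in\Gamma}|\partial_p^jH_{\rho_u}(v)|\le C\eps\,\delta^{-j}\qquad\text{for all $v\in\R^d$ and }0\le j\le3 .
\end{equation}

\subsection{The lower bounds}

\begin{theorem}\label{thm:bits-lb}
The class in Theorem~\ref{thm:beta} requires $\Omega(\min\{(\gamma/\eps)^{d/2},(\eps^2L)^{-d/(d+1)}\})$ bits. For $\beta=0$ this holds even if every lottery is MHR. Log-concave distributions on $[0,1]^d$ require $\Omega((\eps^2L)^{-d/(d+5)})$ bits.
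\end{theorem}

\begin{proof}
For $s\in\{\pm1\}^\Gamma$ let $h_s=\sum_us_u\rho_u$. If $s_u\ne s'_u$, then \eqref{eq:ridge} and the choice of $A$ give
\[
|H_{h_s}(u)-H_{h_{s'}}(u)|\ge2C_1\eps\,(1-\tfrac12)=C_1\eps .
\]
By Lemma~\ref{lem:slack}(b), distinct admissible $h_s$ give distributions that are more than $2\eps$ apart. These need distinct descriptions. So if half of the sign vectors give admissible members of a class, that class requires $|\Gamma|-1=\Omega(\delta^{-d})$ bits.

The ridges overlap heavily, so we need cancellation to keep the density nonnegative. A given point $(y,z)$ lies in the support of at most one ridge for each $\theta_u$, hence of $O(\delta^{1-d})$ ridges in total. The derivatives of order $j\le3$ of a ridge are $O(a\delta^{-j})$. Choose $s$ uniformly at random, and apply Hoeffding's inequality at each point of a $\delta^{d+1}$-net of $U$. The net has $\eps^{-O(1)}$ points, so with probability at least $\frac12$,
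\begin{equation}\label{eq:cancel}
|\nabla^jh_s|\le C\eps\sqrt L\,\delta^{-j-(d+1)/2}\qquad(j=0,1,2)
\end{equation}
on the net. The deterministic bound $|\nabla^{j+1}h_s|\le Ca\delta^{-j-d}$ extends this to all of $U$. Keep the sign vectors that satisfy \eqref{eq:cancel}.

For the first claim take $\delta=C_2\max\{\sqrt{\eps/\gamma},(\eps^2L)^{1/(d+1)}\}$, with $C_2$ a large constant. Then \eqref{eq:cancel} gives $|h_s|\le\min_Ug$. Also \eqref{eq:sum} gives $|\partial_pH_{h_s}|\le C\eps/\delta\le c_0$ and $|\partial_p^2H_{h_s}|\le C\eps/\delta^2\le c_0\gamma$. So $h_s$ is admissible, and Lemma~\ref{lem:slack}(c) applies.

For log-concave distributions take $\delta=C_2(\eps^2L)^{1/(d+5)}$. Again $h_s$ is admissible. By \eqref{eq:cancel}, the function $h_s$ and its first two derivatives are now smaller than any prescribed constant once $C_2$ is large. The Hessian of $\ln g$ is $-2I$, so $\ln(g+h_s)=\ln g+\ln(1+h_s/g)$ is concave on $B$.
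\end{proof}

\subsection{Describing general and log-concave distributions}

Call a function $\hat S$ \emph{$r$-accurate} for a survival function $S$ if $S(p+r)-r\le\hat S(p)\le S(p-r)+r$ for all $p$. Two distributions with a common $r$-accurate function are within L\'evy distance $2r$. So in all upper bounds it is enough to produce an $O(\eps)$-accurate function for every lottery. We then choose any distribution for which these functions are accurate, and rescale $\eps$.

We use two known results. The first is usually stated for finite sets. The form below follows by first passing to a large sample.

\begin{fact}[\cite{Mat95}]\label{fact:disc}
For every probability measure on $\R^d$ and every $n\ge1$, there is a multiset of at most $n$ points of its support whose uniform distribution agrees with it on every halfspace up to $Cn^{-(d+1)/(2d)}$.
\end{fact}

\begin{fact}[\cite{GMR95}]\label{fact:poly}
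For $n\ge d+2$, every convex body $E\subset\R^{d+1}$ contains a polytope $P$ with at most $n$ vertices such that $\vol(E\setminus P)\le Cn^{-2/d}\vol(E)$.
\end{fact}

Rounding the points of Fact~\ref{fact:disc} to an $\eps$-grid describes any distribution on $[0,1]^d$ with $O(\eps^{-2d/(d+1)}L)$ bits. For a log-concave distribution we first approximate the density, and apply Fact~\ref{fact:disc} only to what remains.

\begin{theorem}\label{thm:lc-ub}
Log-concave distributions on $[0,1]^d$ can be described with $\tO(\eps^{-2d/(d+5)})$ bits.
\end{theorem}

\begin{proof}
Add to $X$ an independent uniform vector in $[0,\eps]^d$. This moves the value of every lottery by at most $d\eps$. The sum has an upper semicontinuous log-concave density $f$ on $[0,2]^d$, whose maximum $M$ lies in $[2^{-d},\eps^{-d}]$. Put $n=\lceil(L^{d+1}/\eps)^{2d/(d+5)}\rceil$ and $\eta=n^{-2/d}$. Then $\eta\ge\eps$, and $h=\ln(M/\eta)$ lies in $[1,CL]$.

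\paragraph{Step 1}
The set $E=\{(x,t):\ln\eta\le t\le\ln f(x)\}$ is a convex body of diameter $O(L)$, and $(f(x)-\eta)_+=\int e^t\mathbf 1_E(x,t)\,dt$. Shrink the set $\{f\ge\eta\}$ toward a mode by a factor of $h$. By log-concavity, $f\ge M/e$ on the resulting set. Hence $\vol\{f\ge\eta\}\le eh^d/M$ and $\vol(E)\le eh^{d+1}/M$.

Take $P$ from Fact~\ref{fact:poly}, and round its vertices to an $\eps^{d+2}$-grid to get $\hat P$. Both polytopes are convex with diameter $O(L)$, so $\vol(P\triangle\hat P)=O(\eps^{d+2}L^d)=O(\eps^{d+1})$. The function $\hat f(x)=\int e^t\mathbf 1_{\hat P}(x,t)\,dt$ is at most $2M$, is specified by $O(nL)$ bits, and satisfies
\[
\|f-\hat f\|_1\le2^d\eta+CM\eta\,\vol(E)+O(\eps)=O(\eta L^{d+1}).
\]

\paragraph{Step 2}
Apply Fact~\ref{fact:disc} to the normalized positive and negative parts of $f-\hat f$. After rescaling by their masses, the error on any halfspace is
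\[
O\big(\eta L^{d+1}n^{-(d+1)/(2d)}\big)=O\big(L^{d+1}n^{-(d+5)/(2d)}\big)=O(\eps).
\]
Round the two masses to multiples of $\eps$ and the points to an $\eps^{d+1}$-grid. The number of rounded points in a halfspace lies between the numbers of original points in two parallel halfspaces at distance $O(\eps^{d+1})$. Each part has bounded support and density at most $2\eps^{-d}$, so it gives mass $O(\eps)$ to the slab between them. Thus $O(nL)$ further bits determine the integral of $f$ over every halfspace up to $O(\eps)$.
\end{proof}

\paragraph{Combining the bounds}
Theorems~\ref{thm:bits-lb} and~\ref{thm:lc-ub} prove Theorem~\ref{thm:lc}. For $d\ge3$ we have $d/2\ge2d/(d+1)$, so Theorem~\ref{thm:bits-lb} matches the bound for arbitrary distributions. This proves the description bounds of Theorems~\ref{thm:main} and~\ref{thm:beta} for $d\ge3$. For $d=2$ we still need a description with $\tO(\gamma/\eps)$ bits. It will be the transcript of the algorithm in Section~\ref{sec:alg}.

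\section{Pricing Query Complexity of Learning Every Lottery}

\subsection{The lower bound}

By \eqref{eq:sum}, one query gathers information about only a constant number of ridges. The next lemma makes this precise.

\begin{lemma}\label{lem:kl}
Let $\Gamma'\subseteq\Gamma$. Suppose that $\nu$ and all $\nu+\rho_u$, for $u\in\Gamma'$, are admissible. Any class that contains $\mu_*=\mu_0+\nu$ and all $\mu_*+\rho_u$, for $u\in\Gamma'$, requires $\Omega(|\Gamma'|/\eps^2)$ pricing queries.
\end{lemma}

\begin{proof}
Consider a learner that makes $N$ queries. Let $\mathbb P_*$ and $\mathbb P_u$ be the laws of its transcript, including its output, under $\mu_*$ and $\mu_*+\rho_u$. These two distributions are more than $2\eps$ apart, by \eqref{eq:ridge} and Lemma~\ref{lem:slack}(b). So $\mathbb P_*$ and $\mathbb P_u$ have total variation distance at least $\frac13$, and Pinsker's inequality gives $\mathrm{KL}(\mathbb P_*\|\mathbb P_u)\ge\frac29$.

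After rescaling, each query is a point $v=(\theta,p)\in\Sigma\times\R$. If $|p|>\frac15$, its answer has the same law in all instances. Otherwise, by Lemma~\ref{lem:slack}(a), the divergence between its answers under $\mu_*$ and $\mu_*+\rho_u$ is at most $CH_{\rho_u}(v)^2$. By \eqref{eq:sum}, the sum of these divergences over $u$ is $O(\eps^2)$. In the chain rule all expectations are taken under the same law $\mathbb P_*$, so
\[
\tfrac29|\Gamma'|\le\sum_{u\in\Gamma'}\mathrm{KL}(\mathbb P_*\|\mathbb P_u)\le CN\eps^2 .\qedhere
\]
\end{proof}

With $\nu=0$, regularity allows ridges of width $\delta\approx\sqrt\eps$, and this gives only $\Omega(\eps^{-2-d/2})$. To do better we add buyers who value all items equally. They create a steep rise in the density of every lottery at the same price. A ridge of width $O(\eps)$ can be hidden in that rise.

\begin{theorem}\label{thm:query-lb}
The class in Theorem~\ref{thm:beta} requires $\Omega(\gamma\,\eps^{-(d+1)})$ pricing queries. For $\beta=0$ this holds even if every lottery is MHR.
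\end{theorem}

\begin{proof}
We will choose a small constant $b$, then a smaller constant $a$, and set $\delta=C_1\eps/a$. Let $\kappa$ be the least multiple of $A\delta$ that is at least $1/(100\gamma)$. Then $\delta\le\kappa\le\frac1{50}$, and $\kappa=O(1/\gamma)$ because $\gamma\le1/\eps$. The set $\Pi=\kappa\Z\cap[-\frac1{40},\frac1{40}]$ has $\Omega(\gamma)$ elements.

Fix a smooth $\omega:\R\to[0,1]$ that is supported in $[-\frac12,\frac12]$ and equals $1$ on $[-\frac14,\frac14]$. Define the sawtooth
\[
\tau(p)=\sum_{q\in\Pi}\omega\Big(\frac{p-q}\kappa\Big)\Big(\frac\pi2+\arctan\frac{p-q}\delta\Big).
\]
At most one summand is nonzero at any point, so $0\le\tau\le\pi$ and $\tau'\ge-C/\kappa$. Moreover, for every $q\in\Pi$ and every $p$,
\begin{equation}\label{eq:tooth}
\tau'(p)\ge\frac{\delta}{\delta^2+(p-q)^2}-\frac C\kappa .
\end{equation}
Indeed, if $|p-q|\le\kappa/4$ then $\tau'(p)$ equals the first term. Otherwise that term is at most $16\delta/\kappa^2\le16/\kappa$.

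Let $\bar\tau$ be the measure on the line $\{z=0\}$ with density $\tau(y)$. It is supported in $U$, and $V_\theta=y$ on this line for every $\theta$. Fix a smooth probability density $\zeta$ supported in $U$, and let $\nu=b(\bar\tau-\|\tau\|_1\zeta)$. The densities of the $V_\theta$ under $\zeta$ are uniformly bounded, and so are their derivatives. Hence $|\partial_pH_\nu|\le Cb$ and $\partial_p^2H_\nu\ge b\tau'-Cb$.

Let $\Gamma'=\{u\in\Gamma:p_u\in\Pi\}$, which has $\Omega(\gamma\eps^{1-d})$ elements. For $u\in\Gamma'$, equation \eqref{eq:ridge} and Lemma~\ref{lem:kernel} give, for all $(\theta,p)$,
\[
|\partial_pH_{\rho_u}|\le Ca,\qquad|\partial_p^2H_{\rho_u}|\le Ca\,\frac\delta{\delta^2+(p-p_u)^2}.
\]
The constants $C$ above do not depend on $a$ or $b$. If $a$ is small enough relative to $b$, then \eqref{eq:tooth} with $q=p_u$ gives
\[
\partial_p^2H_{\nu+\rho_u}\ge-Cb/\kappa\ge-100Cb\gamma .
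\]
The same bound holds for $\nu$. For small $b$ it is at least $-c_0\gamma$. For small $a$ and $b$ we also have $b\|\tau\|_1\zeta+|\rho_u|\le g$, so $\nu$ and all $\nu+\rho_u$ are admissible. Lemmas~\ref{lem:slack}(c) and~\ref{lem:kl} finish the proof.
\end{proof}

\subsection{Learning a segment of lotteries}\label{sec:alg}

Scaling a lottery by a factor at most $1$ preserves $r$-accuracy. So it is enough to learn the lotteries with some coordinate equal to $1$. There are $d$ choices of that coordinate, and by symmetry we treat $w_d=1$. Rounding $w_2,\dots,w_{d-1}$ down to multiples of $\eps$ changes values by at most $d\eps$. This leaves $O(\eps^{2-d})$ segments of lotteries, each of the form
\[
V_\theta=Y+\theta Z,\qquad\theta\in[0,1],\quad Z=X_1\in[0,1],\quad V_\theta\in[0,d].
\]
In this subsection $\theta$ is a scalar and $S_\theta(p)=\Pr[V_\theta>p]$. Since $|Z|\le1$,
\begin{equation}\label{eq:shift}
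S_\theta(p+\delta)\le S_{\theta'}(p)\le S_\theta(p-\delta)\qquad\text{whenever }|\theta-\theta'|\le\delta .
\end{equation}

\begin{theorem}\label{thm:segment}
Suppose that every $V_\theta$ on a segment is $\beta$-irregular. With $\tO(\gamma\eps^{-3})$ pricing queries one can find, with probability at least $1-\eps^d$, functions that are $O(\eps)$-accurate for all $S_\theta$ simultaneously. Such functions can also be specified by $\tO(\gamma/\eps)$ bits.
\end{theorem}

The algorithm adds noise to its prices. Let $m=\lceil3L\rceil$. At scale $\delta$, let $\xi$ be a sum of $m$ independent uniform variables on $[-\delta/m,\delta/m]$, and put
\[
T_\theta(p)=\E\,S_\theta(p+\xi).
\]
This is the probability of sale at the random price $p+\xi$. Our first lemma shows that it can be interpolated across lotteries. It does not use regularity.

\begin{lemma}\label{lem:interp}
Let $J\subseteq[0,1]$ be an interval of length $\delta$, with Chebyshev nodes $\theta_1,\dots,\theta_m$. For every $p$, the polynomial of degree less than $m$ that interpolates $\theta\mapsto T_\theta(p)$ at the nodes has error at most $2\eps$ on $J$.
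\end{lemma}

\begin{proof}
We have $T_\theta(p)=\E\,\Phi(Y+\theta Z-p)$, where $\Phi$ is the CDF of $\xi$. The derivative of each uniform density is a measure of total variation $m/\delta$. Hence $\Phi^{(m-1)}$ is $(m/\delta)^m$-Lipschitz, and so is the $(m-1)$-st derivative of $\theta\mapsto T_\theta(p)$. The error of Chebyshev interpolation is therefore at most $2(\delta/4)^m(m/\delta)^m/m!\le2(e/4)^m\le2\eps$.
\end{proof}

We also use the classical bound on the Lebesgue constant. A polynomial of degree less than $m$ is bounded on $J$ by $\Lambda=1+\ln m$ times its largest absolute value at the nodes.

The second lemma uses regularity to remove the noise. For $x,x'\in[0,1]$ define
\[
G(x,x')=\min\{x-x',\ \gamma(x-x')^2/x\}\ \text{ if }x>x',\qquad G(x,x')=0\ \text{ otherwise}.
\]
The second expression is the minimum only when $\gamma(x-x')/x\le1$. Differentiating shows that $G$ is nondecreasing in $x$, nonincreasing in $x'$, and $2$-Lipschitz in each argument.

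\begin{lemma}\label{lem:cert}
Let $S$ be the survival function of a $\beta$-irregular distribution, and let $T(p)=\E\,S(p+\xi)$. Given $p_0$, let $\ell$ be the affine function that agrees with $T$ at $p_0\pm4\delta$, and let $\Delta=T(p_0-4\delta)-2T(p_0)+T(p_0+4\delta)$. Then on $[p_0-3\delta,p_0+3\delta]$,
\[
|S-\ell|\le C\Big(|\Delta|+G\big(S(p_0-6\delta),S(p_0+6\delta)\big)\Big).
\]
\end{lemma}

\begin{proof}
Rescale so that $p_0=0$ and $\delta=1$. Put $x=S(-6)$, $x'=S(6)$ and $G=G(x,x')$. Both $S$ and $\ell$ take values in $[x',x]$ on $[-3,3]$. If $x-x'\ge x/(2\gamma)$, then $x-x'\le2G$ and we are done.

Otherwise $G=\gamma(x-x')^2/x$, and Bernoulli's inequality gives $x/x'\le(x/x')^\gamma\le2$. The function $R=S^{-\gamma}$ is convex by \eqref{eq:convex}. So on $[-5,5]$ its right derivative satisfies
\[
R'\le R(6)-R(5)\le\gamma(x-x')(x')^{-\gamma-1}.
\]
Hence the density $f=S^{\gamma+1}R'/\gamma$ is at most $4(x-x')$ there. Since $R''\ge0$, we get $S''\le(\gamma+1)f^2/S\le64G$ in the sense of distributions. Thus $\varphi(p)=S(p)-32Gp^2$ is concave on $[-5,5]$, and it is within $800G$ of $S$ there.

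Replacing $S$ by $\varphi$ changes $\ell$ and $\Delta$ by $O(G)$. So it is enough to show that $|\varphi-\ell|\le\frac32|\Delta|$ on $[-3,3]$, with $T,\ell,\Delta$ now computed from $\varphi$. As $\E\xi=0$, subtracting an affine function from $\varphi$ changes neither side. We may therefore assume that $\varphi(\pm3)=0$. Then $\varphi\ge0$ on $[-3,3]$ and $\varphi\le0$ on the rest of $[-5,5]$, so $T(\pm4)\le0$. Concavity also gives $\varphi\ge\frac13\max\varphi$ on $[-1,1]$. Therefore
\[
|\Delta|=2T(0)+|T(-4)|+|T(4)|\ge\tfrac23\max_{[-3,3]}|\varphi|+\max_{[-3,3]}|\ell| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:segment}]
The algorithm subdivides the rectangle $[0,1]\times[0,d]$ of pairs $(\theta,p)$, starting from its $d$ unit squares. Each square is either accepted or split into four. We analyze the algorithm under the assumption that all its measurements have the accuracy specified in Step 1.

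\paragraph{Step 1: the test}
Consider a square $Q=J\times[p_0,p_0+\delta]$, and use noise at scale $\delta$. At each Chebyshev node $\theta_i$ of $J$, measure $T_{\theta_i}(p_0+4j\delta)$ for $j=-2,\dots,2$, with error at most $\eps/\Lambda$. By Lemma~\ref{lem:interp}, interpolation gives these five values within $3\eps$ for \emph{every} $\theta\in J$.

Let $\ell_\theta$ and $\Delta(\theta)$ be the quantities of Lemma~\ref{lem:cert} for $S_\theta$. Define
\begin{gather*}
\lambda(\theta)=T_\theta(p_0-4\delta)-T_\theta(p_0+4\delta)\ge0,\\
G_Q=G\big(T_{\theta_1}(p_0-8\delta),T_{\theta_1}(p_0+8\delta)\big),\qquad\err(\theta)=|\Delta(\theta)|+G_Q .
\end{gather*}
We obtain estimates $\hat\ell_\theta$, $\hat\lambda(\theta)$ and $\widehat\err(\theta)$ with error $O(\eps)$, where $\hat\lambda$ is truncated below at $0$. Accept $Q$ if $\delta<2\eps$, or if
\begin{equation}\label{eq:test}
\widehat\err(\theta)\le C_0\,\eps\,\big(1+\hat\lambda(\theta)/\delta\big)\qquad\text{for all }\theta\in J .
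\end{equation}
Here $C_0$ is a large constant, fixed in Step 3. On an accepted square we output $\hat\ell_\theta(p)$. Every square has $\delta\ge\eps$, so $1+\hat\lambda/\delta$ and $1+\lambda/\delta$ agree up to a constant factor.

\paragraph{Step 2: accepted squares are accurate}
Let $(\theta,p)\in Q$. The value $\ell_\theta(p)$ always lies between $S_\theta(p_0+5\delta)$ and $S_\theta(p_0-5\delta)$. This settles the case $\delta=O(\eps)$.

Now suppose that \eqref{eq:test} holds. By \eqref{eq:shift} and the monotonicity of $G$, we have $G(S_\theta(p_0-6\delta),S_\theta(p_0+6\delta))\le G_Q$. So Lemma~\ref{lem:cert} gives a constant $C'$ with
\[
|S_\theta-\ell_\theta|\le C'\eps\,(1+\lambda(\theta)/\delta)\qquad\text{on }[p_0-3\delta,p_0+3\delta].
\]
Put $r=8C'\eps$. We may assume that $r\le2\delta$. The slope of $\ell_\theta$ is $-\lambda(\theta)/(8\delta)$, so
\[
\ell_\theta(p)=\ell_\theta(p-r)-C'\eps\lambda(\theta)/\delta\le S_\theta(p-r)+C'\eps .
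\]
Symmetrically, $\ell_\theta(p)\ge S_\theta(p+r)-C'\eps$. The output is thus $O(\eps)$-accurate. For prices outside $[0,d]$, the value of $S_\theta$ is known.

\paragraph{Step 3: few squares are split}
Fix $\delta$ and $J$. We show that only $\tO(\gamma\delta/\eps)$ squares $J\times[p_0,p_0+\delta]$ are split. Let $p_*=\inf\{p:S_{\theta_1}(p)\le\eps\}$.

If $p_0\ge p_*+9\delta$, then by \eqref{eq:shift} all values of $T$ that occur in $\err(\theta)$ are at most $\eps$. Such a square is accepted when $C_0$ is large. Only $O(1)$ squares have $p_*-12\delta<p_0<p_*+9\delta$. It remains to treat $p_0\le p_*-12\delta$.

Write $S_i=S_{\theta_i}$ and $R_i=S_i^{-\gamma}$. By \eqref{eq:shift}, $S_i(p_*-2\delta)>\eps$. So on $(-\infty,p_*-3\delta]$, convexity bounds the right derivative by $R_i'\le\eps^{-\gamma}/\delta\le\eps^{-\gamma-1}$. On this half-line the potential
\[
\Psi_i=(\gamma+1)\ln(1/S_i)+\ln(1+R_i'/\gamma)
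\]
is nondecreasing, with values in $[0,C\gamma L]$. For $s,s'\in(0,1]$ and $u,u'\ge0$, changing one variable at a time gives
\[
|\ln(1+su)-\ln(1+s'u')|\le|\ln s-\ln s'|+|\ln(1+u)-\ln(1+u')| .
\]
Apply this to the density $f_i=S_i^{\gamma+1}\cdot R_i'/\gamma$. It shows that the oscillation of $\ln(1+f_i)$ on an interval is at most the increase of $\Psi_i$ there. Give each remaining square the weight
\[
W_Q=\sum_{i=1}^m\big(\Psi_i(p_0+9\delta)-\Psi_i(p_0-9\delta)\big).
\]
By telescoping, these weights sum to $O(m\gamma L)$.

We claim that $Q$ is accepted if $W_Q\le\eps/(\Lambda\delta)$. In that case $W_Q\le1$. Put $k_i=1+f_i(p_0)$. On $[p_0-9\delta,p_0+9\delta]$, the function $1+f_i$ is within a factor $e$ of $k_i$, and its oscillation is $O(W_Qk_i)$. A second difference of $S_i$ is the difference of the integrals of $f_i$ over two adjacent intervals of equal length. Hence
\[
|\Delta(\theta_i)|\le C\delta k_iW_Q .
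\]
With $x=S_1(p_0-9\delta)$ and $x'=S_1(p_0+9\delta)$, we also have
\[
G_Q\le G(x,x')\le(x-x')\,\gamma\ln(x/x')\le C\delta k_1W_Q .
\]
Finally, for every $\theta\in J$ and every $i$, \eqref{eq:shift} gives $\lambda(\theta)\ge S_i(p_0-2\delta)-S_i(p_0+2\delta)$. Therefore
\[
4\delta+\lambda(\theta)\ge\int_{p_0-2\delta}^{p_0+2\delta}(1+f_i)\ge\delta k_i .
\]
Lemma~\ref{lem:interp} gives $|\Delta(\theta)|\le\Lambda\max_i|\Delta(\theta_i)|+8\eps$. Combining these bounds,
\[
\err(\theta)\le C\Lambda W_Q\,(\delta+\lambda(\theta))+8\eps\le C\eps\,(1+\lambda(\theta)/\delta).
\]
The constant here does not depend on $C_0$. So \eqref{eq:test} holds once $C_0$ is large, which proves the claim. The number of split squares is therefore $O(1+m\gamma L\Lambda\delta/\eps)=\tO(\gamma\delta/\eps)$.

\paragraph{Step 4: queries and bits}
There are $1/\delta$ intervals $J$ at scale $\delta$, and there are $O(L)$ scales. So the algorithm visits $\tO(\gamma/\eps)$ squares, and it makes $5m$ measurements in each. The total number of possible measurements is $\eps^{-O(1)}$. By Hoeffding's inequality, $O(\Lambda^2L/\eps^2)$ queries per measurement make all of them accurate with probability at least $1-\eps^d$. We stop the algorithm if it exceeds the resulting budget of $\tO(\gamma\eps^{-3})$ queries.

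For the description, run the algorithm on the true values of $T$, rounded down to multiples of $\eps/\Lambda$. The list of answers has $\tO(\gamma/\eps)$ bits. It determines both the subdivision and the output.
\end{proof}

Apply Theorem~\ref{thm:segment} to all $O(\eps^{2-d})$ segments and take a union bound. This uses $\tO(\gamma\eps^{-(d+1)})$ queries, which matches Theorem~\ref{thm:query-lb}. For $d=2$ there are two segments, so we also get the missing description with $\tO(\gamma/\eps)$ bits. This completes the proofs of Theorems~\ref{thm:main}, \ref{thm:query} and~\ref{thm:beta}.

\section{Mixture Distributions}

In the proof of Theorem~\ref{thm:query-lb}, a narrow ridge was hidden where the density already rises steeply. In a mixture, one component can rise where the other falls. The rise is then invisible, and a ridge can be hidden at every point of $\Gamma$. The idea of cancelling two components is from the one-item construction in \cite{PSTW23a}.

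\begin{proof}[Proof of Theorem~\ref{thm:mix}]
For the upper bound, take an $\eps$-grid of the lotteries with some coordinate equal to $1$, and an $\eps$-grid of prices in $[0,d]$. Estimate each of the $O(\eps^{-d})$ probabilities of sale within $\eps$. This learns an arbitrary distribution with $O(\eps^{-(d+2)}L)$ queries.

For the lower bound, let $a$ be a small constant and let $\delta=C_1\eps/a$. Then every $\rho_u$ is admissible, and $|\Gamma|=\Omega(\eps^{-d})$. The base $\mu_0$ is log-concave. By Lemma~\ref{lem:kl} with $\nu=0$, it is enough to write each $g+\rho_u$ as a sum of two log-concave functions.

Let $t=(y+\ip{\theta_u}z-p_u)/\delta$ and $\sigma(t)=1/(1+e^{-t})$. Since $\sigma(t)+\sigma(-t)=1$, on $B$ we have
\[
g+\rho_u=g\,\sigma(-t)+g\,\sigma(t)\,(1+a\phi),\qquad\text{where }\ \phi=\frac{\chi(z)}{g(y,z)}\cdot\frac{\psi'(t)}{\sigma(t)} .
\]
The first summand is a product of log-concave functions. So is the second in the region $|t|>1$, where $\phi=0$. For $|t|\le1$, differentiate the logarithm of the second summand twice along a unit vector, and let $\dot t$ be the derivative of $t$ in that direction. The factor $g$ contributes $-2$. The factor $\sigma(t)$ contributes $-\sigma(t)\sigma(-t)\dot t^2\le-\dot t^2/6$. The functions $\chi/g$ on $B$ and $\psi'/\sigma$ on $\R$ are fixed and have bounded derivatives up to order two. So for small $a$, the factor $1+a\phi$ is positive and contributes at most $Ca(1+\dot t^2)$. The total is negative when $a$ is a small enough constant. Normalizing the two summands gives the required mixture.
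\end{proof}

\end{document}
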